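\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{questionbox}{colback=blue!4,colframe=blue!50!black,boxrule=0.6pt}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
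\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}

\title{Weak Coupling, Newman's Theorem, and the\\ Optimal Memory for Quantum Uncoupled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum uncoupled learning, a player knows only her own payoff, receives physical copies of her opponents' strategies, and applies the same channel in every round. Vlatakis-Gkaragkounis and Xiong showed that no finite memory lets such a player learn exact best responses, already in conjugation games, and they left approximate equilibria open. We determine the memory needed for approximate equilibrium in \emph{all} quantum games, up to an additive constant. For any fixed number of players and strategy dimension, $\log_2\log_2(1/\eps)+O(1)$ qubits per player suffice for dynamics that reach an $\eps$-Nash equilibrium of every game in $\mathrm{poly}(1/\eps)$ rounds and learn an $\eps$-best response to all convergent opponents. This many qubits are also necessary, whereas classical learners need $\Omega(\log(1/\eps))$ bits. For conjugation games, a single memory qubit achieves every accuracy in a nearly optimal number of rounds, while memoryless channels have error bounded away from zero. The upper bounds use weak coupling to turn the received copies into Hamiltonians. The main lower bound rests on Newman's theorem on rational approximation.
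\end{abstract}

\tableofcontents

\section{Introduction}

Learning dynamics are \emph{uncoupled} if no player's rule refers to the payoffs of the others. Hart and Mas-Colell showed that such dynamics cannot always find a Nash equilibrium when they react smoothly to the current profile alone~\cite{HM03}. With memory and random search they can find an approximate one~\cite{HM06,FY06}. Memory is therefore a basic resource for decentralized learning.

\paragraph{Learning from physical copies.}
In a quantum game, strategies are density matrices. Algorithms such as matrix multiplicative weights~\cite{JW09} manipulate classical descriptions of these matrices. Vlatakis-Gkaragkounis and Xiong~\cite{VX} introduced a model in which the players are quantum devices. A player is handed a copy of her opponent's state and must process it, together with her own register, by a fixed channel. They studied \emph{conjugation games}, where Bob's dominant strategy is a pure state $P$ and Alice's best response is $P^\top$. A classical label is enough for any finite list of targets $P$. For the set of all targets, they proved that exact convergence is impossible with any finite memory, provided that Bob retains his dominant strategy.

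\paragraph{The cost of accuracy.}
That theorem leaves open what a finite memory can achieve approximately, a question raised explicitly in~\cite{VX}. It also leaves open what happens in other games. The natural approach is to estimate the opponent's state and store the estimate, at a cost of order $\log(1/\eps)$ bits for accuracy $\eps$. It is not evident that quantum memory should do better. A $D$-dimensional system reveals at most $\log_2D$ bits, and best-response maps are in general nonlinear and discontinuous.

\begin{questionbox}
\textbf{Question:} Can uncoupled players who update by quantum channels reach an $\eps$-Nash equilibrium in every quantum game? \emph{What is the least memory with which they can do so?}
\end{questionbox}

\subsection{Our contributions}

Following Bowling and Veloso~\cite{BV02}, we ask two things of a learning rule. It should reach equilibrium when everyone uses it. It should also be \emph{responsive}: if the opponents' strategies converge, for whatever reason, it should learn an approximate best response to them.

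\begin{theorem}[Main theorem]\label{thm:main}
Fix the number of players $n\ge2$ and the strategy dimension $d\ge2$. The least memory per player with which $\eps$-responsive uncoupled dynamics reach an $\eps$-Nash equilibrium in every game is
\[
\log_2\log_2(1/\eps)\pm O(1)\quad\text{qubits}.
\]
The upper bound is attained within $\mathrm{poly}(1/\eps)$ rounds. For two players, the answer is the same if responsiveness is replaced by the retention assumption of~\cite{VX}.
\end{theorem}

This is the combination of Theorems~\ref{thm:nash} and~\ref{thm:lower}. The additive constant and the degree of the polynomial depend on $n$ and $d$. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Games & Rules & Memory for accuracy $\eps\to0$ & Result\\
\midrule
Conjugation & classical & at least $(d-1)\log_2\frac1{2\eps}$ bits & Theorem~\ref{thm:conj-lower}\\ \addlinespace
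Conjugation & quantum & exactly one qubit & Theorems~\ref{thm:conj}, \ref{thm:conj-lower}\\ \addlinespace
All & quantum, responsive & $\log_2\log_2(1/\eps)\pm O(1)$ qubits & Theorems~\ref{thm:nash}, \ref{thm:lower}\\ \addlinespace
All & quantum, self-play only & $O(1)$ qubits & Theorem~\ref{thm:nash}\\
\bottomrule
\end{tabular}
\caption{Summary of results. In the first two rows, Bob plays his dominant strategy.}
\label{tab}
\end{table}

\paragraph{One qubit solves all conjugation games.}
Although no finite memory achieves zero error, one qubit achieves every positive error, in every dimension (Theorem~\ref{thm:conj}). Alice cannot turn Bob's copy into the \emph{state} $P^\top$, but by coupling to it weakly she can apply $P^\top$ as a \emph{Hamiltonian}. She uses this to test her current strategy, recording failure in one flag qubit, and she guesses again when the flag is raised. The number of rounds is $O(\eps^{-1}\log\eps^{-1})$, which matches the universal-NOT bound up to the logarithm. Without the flag qubit her error is bounded away from zero (Theorem~\ref{thm:conj-lower}).

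\paragraph{Best responses in every game.}
For an arbitrary payoff observable, a memory of dimension $O(d^2\log(d/\eps))$ yields an $\eps$-best response to every convergent opponent (Theorem~\ref{thm:br}). No spectral gap is assumed, and the opponent's dimension does not enter. This memory is far too small to name the response, which ranges over a continuum. The learner never estimates it. A first register relaxes to a state whose coherences encode resolvents of her payoff operator. That state then supplies the Hamiltonian for the one-qubit test.

\paragraph{Nash equilibrium in every game.}
Best responses alone may cycle. We add a joint search that costs only a constant number of qubits (Theorem~\ref{thm:nash}). Each player holds a conjectured equilibrium in the amplitudes of a few qubits and displays it through a small modulation of her strategy. She pushes her neighbor's conjecture along a fixed curve according to her own dissatisfaction with it. The conjectures stay together and come to rest where everyone is satisfied.

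\paragraph{A matching lower bound.}
The long-run strategy of a $D$-dimensional learner is a rational function of degree $O(D^2)$ in the opponent's state. Near a point of indifference, her payoff must approximate $|x|$. By Newman's theorem, her regret is then at least $e^{-O(D)}$ (Theorem~\ref{thm:lower}).

\subsection{Further related work, organization, and AI disclosure}

\paragraph{Further related work.}
The model, the conjugation games, retention, and a classical guess-and-test rule are due to~\cite{VX}. The closest technical precedent is the work of Aaronson and Drucker~\cite{AD11}. They showed that a qubit making tiny rotations can distinguish two arbitrarily close coin biases, in contrast to the classical bound of Hellman and Cover~\cite{HC70}. They also showed that limiting acceptance probabilities are rational of degree at most $D^2$, and our lower bound adapts that argument; see also~\cite{MP05,KO17}. Other unbounded quantum memory advantages appear in~\cite{Ell20,Ng26}. These works concern a single device with classical outputs.

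Turning copies of a state into a Hamiltonian goes back to Lloyd, Mohseni, and Rebentrost~\cite{LMR14}. Wei et al.~\cite{Wei23} extended it to Hermitian-preserving maps, including the transpose. Our test is a form of dissipative state preparation~\cite{VWC09,Cub23}. The single-ancilla method of~\cite{DCL23} runs an externally timed circuit, whereas here every clock counts as memory.

We also borrow the averaging of a slow system over a fast dissipative one~\cite{ZC14}, rational approximation by quadrature~\cite{Ste86}, pairwise payoff comparisons~\cite{Smi84}, and consensus averaging~\cite{NO09}. Our use of $O(L)$ levels for $L^2$ poles is analogous to the baby-step giant-step evaluation of polynomials~\cite{PS73}. Switching between equilibrium play and best response after testing the opponents is the design of~\cite{CS07}, where the game is known to all.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and the weak-coupling estimate. Section~\ref{sec:conj} treats conjugation games. Sections~\ref{sec:br} and~\ref{sec:nash} prove the general upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:end} lists open problems.

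\paragraph{Disclosure of AI use.}
This paper, including its proofs, was produced by an AI system.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite dimensional, and $0<\eps\le\frac14$. We write $\|\cdot\|$ for the operator norm, or the Euclidean norm of a vector, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Frobenius norms. The Pauli matrices are $X,Y,Z$. On $\CC^d$, $Z$ means $\proj0-\proj1$. For an operator $A$, put $\Re A=(A+A^\dagger)/2$. For a Hermitian $K$ on $W\otimes B$ and a state $\sigma$ on $B$, put
\[
K(\sigma)=\Tr_B[K(I\otimes\sigma)].
\]
This is a Hermitian operator on $W$ of norm at most $\|K\|$. Channels do not increase the trace norm of Hermitian operators.

\paragraph{Games and regret.}
There are $n$ players, each choosing a state $\rho_i$ on $\CC^d$. A game is a tuple of Hermitian operators $R_1,\dots,R_n$ on $(\CC^d)^{\otimes n}$ with $\|R_i\|\le1$. With $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$, the \emph{regret} of player $i$ is
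\[
\reg_i(\rho)=\lambda_{\max}\bigl(R_i(\rho_{-i})\bigr)-\Tr[R_i(\rho_{-i})\rho_i].
\]
A profile is an \emph{$\eps$-Nash equilibrium} if every regret is at most $\eps$. Exact equilibria exist~\cite{Gli52}. Replacing $\rho$ by $\rho'$ changes a regret by at most $2\sum_j\|\rho_j-\rho_j'\|_1$. Replacing $R_i$ by $R_i'$ changes it by at most $2\|R_i-R_i'\|$.

\paragraph{Uncoupled dynamics.}
We use the autonomous rules of~\cite{VX}, written for $n$ players.

\begin{definition}[Rules and memory]
A \emph{rule} for player $i$ consists of a memory space $M_i$, an initial memory state, and one channel $\Phi_i$. Her register $\CC^d\otimes M_i$ starts in the product of her initial strategy and the initial memory state, and it evolves by
\begin{equation}\label{eq:law}
\omega_{i,t+1}=\Phi_i(\omega_{i,t}\otimes\rho_{-i,t}),\qquad \rho_{i,t}=\Tr_{M_i}[\omega_{i,t}].
\end{equation}
\emph{Uncoupled dynamics} assign a rule to each pair $(i,R_i)$. Their \emph{memory dimension} is the supremum of $\dim M_i$. Its base-two logarithm is their number of qubits.
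\end{definition}

Our upper bounds use one copy of $\rho_{-i,t}$ per round. Our lower bounds allow any fixed number $b$ of copies.

\begin{definition}[Requirements]
Uncoupled dynamics
\begin{enumerate}
\item are \emph{$\eps$-Nash-convergent} if $\limsup_t\reg_i(\rho_t)\le\eps$ for every player, game, and initial profile;
\item are \emph{$\eps$-responsive} if $\limsup_t\reg_i(\rho_t)\le\eps$ whenever player $i$ follows her rule and the others play arbitrary convergent sequences of states;
\item \emph{retain dominant strategies} if a player whose current strategy is her unique best response to every opponent profile plays it again in the next round.
\end{enumerate}
\end{definition}

\paragraph{Weak steps.}
Let $K$ be Hermitian on $W\otimes B$, let $\cE$ be a channel on $W$, and let $0<\theta\le1$. The \emph{weak step} $(K,\cE,\theta)$ is the channel
\[
\mathcal S(\Omega)=(1-\theta)\,e^{-\ii\theta K}\Omega e^{\ii\theta K}+\theta\,(\cE\otimes\id)(\Omega).
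\]
When $B$ is a fresh input, it is discarded afterwards. The following is the usual expansion~\cite{LMR14,Wei23}, with a term that accounts for correlations.

\begin{lemma}[Effective generator]\label{lem:weak}
Let $\kappa\ge\max\{1,\|K\|\}$, let $\Omega$ be a state with marginal $\omega$ on $W$, and let $\sigma$ be a state on $B$. Put $\cL=-\ii[K(\sigma),\cdot\,]+\cE-\id$. Then $\|\mathcal S(\Omega)-\Omega\|_1\le4\kappa\theta$, and
\[
\bigl\|\Tr_B\mathcal S(\Omega)-\omega-\theta\cL(\omega)\bigr\|_1\le4\kappa^2\theta^2+2\kappa\theta\,\|\Omega-\omega\otimes\sigma\|_1 .
\]
\end{lemma}

\begin{proof}
The unitary moves a state by at most $2\kappa\theta$, which gives the first bound. By Taylor's theorem, $e^{-\ii\theta K}\Omega e^{\ii\theta K}=\Omega-\ii\theta[K,\Omega]+E$ with $\|E\|_1\le2\kappa^2\theta^2$. Hence
\[
\mathcal S(\Omega)=\Omega+\theta\bigl(-\ii[K,\Omega]+(\cE\otimes\id)(\Omega)-\Omega\bigr)+\ii\theta^2[K,\Omega]+(1-\theta)E .
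\]
The last two terms have total norm at most $4\kappa^2\theta^2$. Replace $\Omega$ by $\omega\otimes\sigma$ in the first commutator, and use $\Tr_B[K,\omega\otimes\sigma]=[K(\sigma),\omega]$.
\end{proof}

\section{Warm-Up: One Qubit for All Conjugation Games}\label{sec:conj}

The conjugation game with pure target $P$ has $R_A=\sum_{a,a'}\ket{aa}\bra{a'a'}$ and $R_B=I\otimes P$. Thus $R_A(\sigma)=\sigma^\top$, and Alice's regret against $P$ is $1-\Tr[P^\top\rho]$. In this section we keep the normalization $\|R_A\|=d$ of~\cite{VX}. Dividing by $d$ only rescales the regret. Section~\ref{sec:test} builds a test used throughout the paper, and Section~\ref{sec:conj-lower} shows that it is essentially optimal for these games.

\subsection{A coherent guess-and-test rule}\label{sec:test}

The \emph{test register} is $W=\CC^d\otimes\CC^2$. Its factors are the \emph{guess} and the \emph{flag}. Put $N_a=I\otimes\proj a$ for $a=0,1$. For a Hermitian $G$ on $\CC^d$, define
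\begin{equation}\label{eq:test}
\cE_W(\omega)=N_0\omega N_0+\Tr[N_1\omega]\,\frac{N_0}{d},\qquad
\cL_G=-\ii[G\otimes X,\cdot\,]+\cE_W-\id .
\end{equation}
The Hamiltonian rotates the flag unless the guess lies in the kernel of $G$. The channel $\cE_W$ measures the flag. If it is raised, the channel lowers it and draws a uniformly random guess.

\begin{lemma}[A Lyapunov observable]\label{lem:lyap}
Let $0\preceq G\preceq I$, and let $\Pi$ be a pure state with $G\Pi=0$. Put $O=I-\Pi\otimes\proj0$ and $V=O+\frac1{4d}G\otimes Y$. Then $\frac78O\preceq V\preceq\frac98O$, and the adjoint of $\cL_G$ satisfies
\begin{equation}\label{eq:lyap}
-4d\,\cL_G^*(V)\succeq G^2\otimes\proj0+N_1 .
\end{equation}
In particular, every state $\omega$ with guess marginal $\rho$ satisfies
\begin{equation}\label{eq:stationary}
\Tr[G^2\rho]\le4d\,\|\cL_G(\omega)\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $V$ follow from $\pm G\otimes Y\preceq(I-\Pi)\otimes I\preceq O$ and $d\ge2$. Since $\cE_W^*(A)=N_0AN_0+\Tr[N_0A]N_1/d$, we have
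\[
\cL_G^*(O)=-N_1/d,\qquad \cL_G^*(G\otimes Y)=-2G^2\otimes Z-G\otimes Y .
\]
On an eigenvector of $G$ with eigenvalue $g\in[0,1]$, the difference between the two sides of~\eqref{eq:lyap} therefore acts on the flag as
\[
\begin{pmatrix}g^2&-\ii g\\ \ii g&3-2g^2\end{pmatrix}\succeq0 .
\]
For~\eqref{eq:stationary}, note that the right side of~\eqref{eq:lyap} dominates $G^2\otimes I$. Also $\|V-I\|\le1$, so $|\Tr[VE]|\le\|E\|_1$ for every traceless $E$.
\end{proof}

\begin{lemma}[Preparing a pure state]\label{lem:track}
Let $J$ be Hermitian on $\CC^d\otimes B$, and let $\kappa\ge\max\{1,\|J\|\}$. Apply $t$ weak steps $(J\otimes X,\cE_W,\theta)$ with fresh inputs $\sigma_0,\dots,\sigma_{t-1}$. Suppose that $\|J(\sigma_s)-(I-\Pi)\|\le\zeta$ for a pure state $\Pi$ and all $s$. Then, from any initial state, the guess $\rho_t$ satisfies
\[
1-\Tr[\Pi\rho_t]\le2e^{-\theta t/(5d)}+23d\kappa^2\theta+12d\zeta .
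\]
\end{lemma}

\begin{proof}
Take $G=I-\Pi$. The right side of~\eqref{eq:lyap} is then $O$, so $\cL_G^*(V)\preceq-V/(5d)$. By Lemma~\ref{lem:weak}, the numbers $v_s=\Tr[V\omega_s]$ satisfy
\[
v_{s+1}\le\Bigl(1-\frac\theta{5d}\Bigr)v_s+4\kappa^2\theta^2+2\theta\zeta .
\]
Hence $v_t\le\frac98e^{-\theta t/(5d)}+20d\kappa^2\theta+10d\zeta$. Finally, $1-\Tr[\Pi\rho_t]\le\Tr[O\omega_t]\le\frac87v_t$.
\end{proof}

\begin{theorem}[One qubit suffices]\label{thm:conj}
For every $d$ and $\eps$, Alice has a rule with one memory qubit such that the following holds in every conjugation game. If Bob plays his target from round $1$ on, then, from any initial state, the profile is an $\eps$-Nash equilibrium in every round
\[
t\ge1+230\,d^4\eps^{-1}\ln(4/\eps).
\]
\end{theorem}

\begin{proof}
Alice's strategy is the guess, and her memory is the flag. Apply Lemma~\ref{lem:track} with $J=I-R_A$, $\Pi=P^\top$, $\zeta=0$, $\kappa=d$, and $\theta=\eps/(46d^3)$.
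\end{proof}

This is consistent with the barrier of~\cite{VX}. The error bound is positive for each $\theta>0$, and at $\theta=0$ the rule no longer moves.

\subsection{Optimality of the rule}\label{sec:conj-lower}

Call a learner \emph{classical with $D$ states} if her strategy is always a mixture of $D$ fixed states $\tau_1,\dots,\tau_D$. This covers every rule that stores a classical label and prepares its strategy from the label.

\begin{theorem}[Lower bounds for conjugation games]\label{thm:conj-lower}
Let Alice use one rule and one initial state, and let her receive $b$ copies of the target $P$ in every round. Suppose that the limit superior of her regret is at most $\eps$ for every $P$.
\begin{enumerate}
\item If she has no memory, then $\eps\ge\eps_0$ for a constant $\eps_0=\eps_0(d,b)>0$.
\item If she is classical with $D$ states, then $D\ge(2\eps)^{1-d}$.
\item If her regret in round $t$ is at most $\eps$ for every $P$, then $bt\ge1/\eps-2$.
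\end{enumerate}
\end{theorem}

\begin{proof}
If $\Pi$ projects onto a top eigenvector of a state $\rho$, then $\rho\preceq\frac12(I+\Pi)$. So, for every pure state $Q$,
\begin{equation}\label{eq:top}
\Tr[Q\rho]\ge1-\eps\quad\Longrightarrow\quad\|Q-\Pi\|^2=1-\Tr[Q\Pi]\le2\eps .
\end{equation}

\noindent\textbf{Part 1.} Against $P=\proj\psi$, Alice's state evolves with Kraus operators $A_k(\psi)$ whose entries are homogeneous polynomials of degree $b$ in $\psi$. Let $B_k(\psi)$ be their traceless parts, and put $Q=P^\top$. A limit point $\rho$ of her time averages is a fixed point with $\Tr[Q\rho]\ge1-\eps$. Let $\Pi$ be its top eigenprojector, with eigenvalue $1-p\ge1-\eps$. At a fixed point, the weight leaving $\Pi$ equals the weight entering it. Since all other eigenvalues are at most $p$,
\[
(1-p)\sum_k\|(I-\Pi)A_k\Pi\|_2^2\le p\sum_k\|\Pi A_k(I-\Pi)\|_2^2 .
\]
Multiples of the identity contribute to neither side, so $\sum_k\|(I-\Pi)B_k\Pi\|_2^2\le2\eps\sum_k\|B_k\|_2^2$. By~\eqref{eq:top} and the triangle inequality,
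\begin{equation}\label{eq:leak}
\sum_k\|(I-Q)B_kQ\|_2^2\le18\eps\sum_k\|B_k\|_2^2 .
\end{equation}

Consider the finite-dimensional space of homogeneous degree-$b$ polynomials $B(\psi)$ with traceless values. We claim that the quadratic form $\int\|(I-Q)B(\psi)Q\|_2^2\,d\psi$ is positive definite on it. If the form vanishes, then $\overline\psi\wedge B(\psi)\overline\psi=0$ for all $\psi$. A polynomial in $(\psi,\phi)$ that vanishes whenever $\phi=\overline\psi$ is zero. Thus every $\phi\ne0$ is an eigenvector of $B(\psi)$, so $B(\psi)$ is scalar, and hence zero. This proves the claim.

The form is therefore at least $c\int\|B(\psi)\|_2^2\,d\psi$ for some $c=c(d,b)>0$. If $\eps<c/18$, integrating~\eqref{eq:leak} gives $B_k=0$ for all $k$. Alice's state then never changes, and it cannot have fidelity $\frac34$ with two orthogonal states.

\noindent\textbf{Part 2.} For every $P$, some $\tau_k$ satisfies $\Tr[P^\top\tau_k]\ge1-\eps$. By~\eqref{eq:top}, the targets served by one $\tau_k$ lie in a cap of Haar measure $(2\eps)^{d-1}$.

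\noindent\textbf{Part 3.} Restrict the targets to the span of $\ket0$ and $\ket1$, and map the output into this span by a channel that does not decrease the fidelity. Alice's strategy in round $t$ is the output of a channel on $bt$ copies. Every channel that transposes a pure qubit from $N$ copies has average infidelity at least $1/(N+2)$~\cite{BHW99,VX}.
\end{proof}

The last step of part~1 is related to the impossibility of probabilistic conjugation~\cite{MSM17}. Part~1 does not follow from the exact rigidity lemma of~\cite{VX} by compactness alone, since accurate rules could approach the rule that never moves, as they do in Theorem~\ref{thm:conj}.

\section{Best Responses with Doubly Logarithmic Memory}\label{sec:br}

\subsection{Overview and main ideas}

In this section $B$ is the joint space of all opponents, of any dimension.

\begin{theorem}[Best response]\label{thm:br}
Let $R$ be Hermitian on $\CC^d\otimes B$ with $\|R\|\le1$, and let $L=\lceil\ln(112d^3/\eps^2)\rceil$. There are a rule of memory dimension $6d^2L$ and a number $\lambda\ge(\eps/d)^{O(1)}$ with the following property. For every state $\sigma$ on $B$, there is a register state $\Omega_\sigma$ whose strategy has regret at most $\eps$ against $\sigma$. Moreover, for all initial states and all inputs $\sigma_t$,
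\begin{equation}\label{eq:contract}
\|\Omega_{t+1}-\Omega_\sigma\|_1\le(1-\lambda)\|\Omega_t-\Omega_\sigma\|_1+\|\sigma_t-\sigma\|_1 .
\end{equation}
In particular, $\sigma_t\to\sigma$ implies $\Omega_t\to\Omega_\sigma$.
\end{theorem}

\paragraph{Idea 1: an operator whose kernel consists of the best responses.}
Let $H=R(\sigma)$. We would like to run the test with $\lambda_{\max}(H)I-H$. In a conjugation game $\lambda_{\max}(H)=1$, but in general it is unknown. We compare pairs of payoffs instead. Define
\begin{equation}\label{eq:G}
\Delta=\tfrac12(I\otimes H-H\otimes I),\qquad G=\tfrac1d\Tr_2[\Delta_+],
\end{equation}
where $x_+=\max\{x,0\}$ and $\Tr_2$ traces out the second factor. If $H$ has eigenvalues $E_1,\dots,E_d$, then $G$ has the same eigenvectors, with eigenvalues $\frac1{2d}\sum_{a'}(E_{a'}-E_a)_+$. Therefore $0\preceq G\preceq I$, the top eigenvectors of $H$ lie in the kernel of $G$, and
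\begin{equation}\label{eq:Gregret}
\lambda_{\max}(H)I-H\preceq2d\,G .
\end{equation}

\paragraph{Idea 2: coherences compute resolvents.}
The operator $\Delta$ is linear in $\sigma$, so it is available as a Hamiltonian. Consider a coherence that rotates at frequency $\beta x$, decays at rate $\gamma$, and is steadily replenished. It settles at a multiple of $1/(\gamma+\ii\beta x)$. With $2L$ decay rates and $L$ frequencies, a register of $3L$ levels holds $2L^2$ such fractions. These suffice to approximate $x_+$ within $O(e^{-L})$.

\paragraph{Idea 3: a slow register reads expectation values.}
The relevant coherences are tiny, but the test register can couple to them with large coefficients. If it moves slowly enough, it feels only their expectation values, and these add up to $G$.

\subsection{A rational approximation with poles on a grid}

Throughout, $j$ ranges over $\{-L+1,\dots,L\}$ and $k$ over $\{0,\dots,L-1\}$. Put $\gamma_j=e^j$ and $\beta_k=e^{k/L}$.

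\begin{lemma}\label{lem:rational}
There are $c_0\in\mathbb R$ and $c_{jk}\in\CC$ with $|c_0|+\sum|c_{jk}|\le e^{O(L)}$ such that
\[
r(x)=c_0+\Re\sum_{j,k}\frac{c_{jk}}{\gamma_j+\ii\beta_kx}
\]
satisfies $|r(x)-x_+|\le3e^{-L}$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $t_m=e^{m/L}$. The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)$. For $x\ne0$, Poisson summation gives
\[
\frac2{\pi L}\sum_{m\in\mathbb Z}\frac{x^2t_m}{x^2+t_m^2}
=\frac{|x|}{\pi L}\sum_{m\in\mathbb Z}\sech\Bigl(\frac mL-\ln|x|\Bigr)
=|x|\sum_{l\in\mathbb Z}\sech(\pi^2lL)\,e^{2\pi\ii lL\ln|x|}.
\]
The terms with $l\ne0$ contribute at most $e^{-L}$. On the left, $x^2t_m/(x^2+t_m^2)\le e^{-|m|/L}$. Restricting to $-L^2<m\le L^2$ therefore changes the sum by at most $\frac4{\pi L}e^{-L}/(1-e^{-1/L})\le3e^{-L}$. The restricted sum is within $4e^{-L}$ of $|x|$, including at $x=0$. Also, $e^{2L}x/(e^{2L}+x^2)$ is within $e^{-2L}$ of $x$. Let $r$ be the average of these two approximations.

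The remaining nodes $t_m$ are exactly the ratios $\gamma_j/\beta_k$, and they include $e^L$. For $t=\gamma_j/\beta_k$,
\[
\frac{x^2t}{x^2+t^2}=t-\Re\frac{t^2\beta_k}{\gamma_j+\ii\beta_kx},\qquad
\frac{t^2x}{x^2+t^2}=\Re\frac{\ii t^2\beta_k}{\gamma_j+\ii\beta_kx}.
\]
This gives the required form and the bound on the coefficients.
\end{proof}

\subsection{The rule and its fixed points}

\paragraph{The filter.}
Let $F=\CC^{3L}\otimes\CC^d\otimes\CC^d$, where the first factor has the orthonormal basis $\{\ket{a_j}\}\cup\{\ket{b_k}\}$. Let $\ket u$ be the uniform superposition of this basis. Put $\mu_0=\proj u\otimes I/d^2$ and $U_j=I-2\proj{a_j}$. With $\Gamma=e^{-L}+\frac12\sum_j(\gamma_j-e^{-L})$, define
\begin{align*}
\cE_F(\mu)&=\frac1\Gamma\Bigl(e^{-L}\Tr[\mu]\,\mu_0+\frac12\sum_j(\gamma_j-e^{-L})\,U_j\mu U_j\Bigr),\\
K_F&=\frac1{2\Gamma}\sum_k\beta_k\proj{b_k}\otimes\bigl(R^{(2)}-R^{(1)}\bigr).
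\end{align*}
Here $R^{(l)}$ is $R$ acting on $B$ and the $l$-th copy of $\CC^d$ in $F$. The map $\cE_F$ is a channel, and $\|K_F\|\le e/\Gamma\le1$.

\paragraph{Coupling the filter to the test.}
Let $\mathsf S$ swap the guess of a test register $W$ with the first copy of $\CC^d$ in $F$. Put $\chi=e^{-L}/(3Ld^2)$ and
\[
J=c_0I+\frac1{d\chi}\Re\sum_{j,k}c_{jk}\,\ket{a_j}\bra{b_k}\otimes\mathsf S .
\]
For a state $\mu$ of $F$, write $\mu_{kj}=\bra{b_k}\mu\ket{a_j}$, an operator on $\CC^d\otimes\CC^d$. Then
\begin{equation}\label{eq:J}
J(\mu)=c_0I+\frac1{d\chi}\Re\sum_{j,k}c_{jk}\Tr_2[\mu_{kj}].
\end{equation}

\paragraph{One round.}
The player's register is $W\otimes F$, and her strategy is the guess. Her memory thus has dimension $2\cdot3Ld^2$. In each round she does the following.
\begin{enumerate}
\item She applies the weak step $(K_F,\cE_F,\theta)$ to $F$ and the fresh input.
\item She applies the weak step $(J\otimes X,\cE_W,\theta^2)$ to $W\otimes F$, and keeps $F$.
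\item With probability $\theta^3$, she replaces her register by the maximally mixed state.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:br}]
Write $\Lambda$ for quantities bounded by $(de^L)^{O(1)}$, independently of $\theta$, $R$, and $\sigma$. Both $\Gamma$ and $\kappa=\max\{1,\|J\|\}$ are of this kind. For a fixed input $\sigma$, the third operation makes a round a strict contraction. Let $\Omega=\Omega_\sigma$ be its fixed point. Then~\eqref{eq:contract} holds with $\lambda=\theta^3$. Let $\omega$ and $\rho$ be the marginals of $\Omega$ on $W$ and on the guess. It remains to bound the regret of $\rho$.

\smallskip\noindent\textbf{Step 1: the stationary filter encodes $G$.}
Let $T$ be the channel on $F$ given by the first operation with input $\sigma$. Let $\mu$ be a fixed state of $T$, and let $\cL$ be the generator from Lemma~\ref{lem:weak}. That lemma gives $\|\cL(\mu)\|_1\le4\theta$. Conjugation by $U_{j'}$ changes the sign of the block $\mu_{kj}$ exactly when $j'=j$. Hence
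\[
\Gamma\,\bra{b_k}\cL(\mu)\ket{a_j}=\chi I-(\gamma_j+\ii\beta_k\Delta)\,\mu_{kj}.
\]
Since $\|(\gamma_j+\ii\beta_k\Delta)^{-1}\|\le e^L$, we obtain
\[
\bigl\|\mu_{kj}-\chi(\gamma_j+\ii\beta_k\Delta)^{-1}\bigr\|\le4\Gamma e^L\theta .
\]
By~\eqref{eq:J}, $J(\mu)$ is within $\Lambda\theta$ of $\frac1d\Tr_2[r(\Delta)]$. As $\|\Delta\|\le1$, Lemma~\ref{lem:rational} gives
\begin{equation}\label{eq:JG}
\|J(\mu)-G\|\le3e^{-L}+\Lambda\theta .
\end{equation}

\smallskip\noindent\textbf{Step 2: the fixed point is nearly a product.}
Let $\Omega_1=(\id\otimes T)(\Omega)$, whose marginal on $W$ is still $\omega$. With probability $\theta e^{-L}/\Gamma$, the channel $T$ replaces the filter by $\mu_0$. This replacement annihilates $\Omega-\omega\otimes\mu$, whose partial trace over $F$ is zero. Therefore
\[
\|\Omega_1-\omega\otimes\mu\|_1\le(1-\theta e^{-L}/\Gamma)\,\|\Omega-\omega\otimes\mu\|_1 .
\]
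The other two operations take $\Omega_1$ back to $\Omega$, so $\|\Omega-\Omega_1\|_1\le4\kappa\theta^2+2\theta^3\le6\kappa\theta^2$. Combining the two inequalities,
\[
\|\Omega_1-\omega\otimes\mu\|_1\le\|\Omega-\omega\otimes\mu\|_1\le6\kappa\Gamma e^L\theta\le\Lambda\theta .
\]

\smallskip\noindent\textbf{Step 3: the test register is nearly stationary.}
Let $\omega_2$ be the marginal on $W$ after the second operation. The third operation takes it back to $\omega$, so $\|\omega_2-\omega\|_1\le2\theta^3$. Apply Lemma~\ref{lem:weak} to $\Omega_1$, with $F$ as the input space and $\mu$ as the input state. By Step~2,
\[
\theta^2\|\cL_{J(\mu)}(\omega)\|_1\le2\theta^3+4\kappa^2\theta^4+2\kappa\theta^2\cdot\Lambda\theta .
\]
Together with~\eqref{eq:JG}, this gives $\|\cL_G(\omega)\|_1\le6e^{-L}+\Lambda\theta$. Choose $\theta=(de^L)^{-O(1)}$ so that the right side is at most $7e^{-L}$. Then $\lambda\ge(\eps/d)^{O(1)}$.

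\smallskip\noindent\textbf{Step 4: the regret.}
By~\eqref{eq:Gregret}, the Cauchy--Schwarz inequality, and~\eqref{eq:stationary}, the regret of $\rho$ is at most
\[
2d\Tr[G\rho]\le2d\sqrt{\Tr[G^2\rho]}\le\sqrt{112\,d^3e^{-L}}\le\eps .\qedhere
\]
\end{proof}

\section{Nash Convergence in Every Quantum Game}\label{sec:nash}

\subsection{Overview and main ideas}

\begin{theorem}[Nash convergence]\label{thm:nash}
For all $n,d\ge2$ there is a constant $C$ such that the following holds for every $\eps$. There are $\eps$-responsive uncoupled dynamics of memory dimension at most $C\ln(1/\eps)$ under which, in every game and from every initial profile, the profile is an $\eps$-Nash equilibrium in every round $t\ge\eps^{-C}$.

If $n=2$, the dynamics can also be chosen to retain dominant strategies. If neither responsiveness nor retention is required, memory dimension $C$ suffices.
\end{theorem}

We parametrize profiles by a torus, on which each player's dissatisfaction is a polynomial known only to her. The players move together along a curve that nearly fills the torus, and they stop when their total dissatisfaction is small. Their position is stored in the amplitudes of a constant number of qubits. Higher accuracy then calls for weaker coupling and more rounds, but for no more qubits. A further test detects whether the next player takes part in the search. If not, the player falls back on Theorem~\ref{thm:br}.

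In this section, \emph{constants} depend only on $n$ and $d$. We put $\eta=\eps/C_0$ for a sufficiently large constant $C_0$. A quantity is \emph{polynomially bounded} if it is at most a constant power of $1/\eta$. Player indices are read modulo $n$.

\subsection{A search curve with a common stopping level}

Let $\mathbb T\subset\CC^m$ be the set of vectors whose coordinates have modulus one, and let $\mathbf 1=(1,\dots,1)$. Polynomials on $\CC^m$ are understood as polynomials in the $2m$ real coordinates.

\begin{lemma}[Polynomial certificates]\label{lem:residual}
There are a constant $m$, polynomial maps $\Pi_i$ from $\CC^m$ to the Hermitian operators on $\CC^d\otimes\CC^d$, and real polynomials $r_i$ on $\CC^m$ with the following properties.
\begin{enumerate}
\item The $\Pi_i$ do not depend on the game, and $r_i$ depends on it only through $R_i$. All degrees and coefficients are bounded by constants.
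\item For $z\in\mathbb T$, each $\Pi_i(z)$ is a pure state. The profile $\hat\rho_i(z)=\Tr_2\Pi_i(z)$ satisfies $\reg_i(\hat\rho(z))^2\le r_i(z)$.
\item The sum $h=\sum_ir_i$ has a zero on $\mathbb T$, and $h(\mathbf 1)\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Spherical coordinates give a polynomial map $v$ from a torus onto the unit sphere of $\CC^d\otimes\CC^d$, with $v(\mathbf1)=\ket{00}$. Give each player two blocks of such coordinates and one further coordinate $z'$. The blocks define $\Pi_i$ and $\Pi_i'$, both of the form $vv^\dagger$. Put $S_i=2d(\Re z')^2\Tr_2\Pi_i'$. On $\mathbb T$, the $\hat\rho_i$ range over all states and the $S_i$ over all positive operators of trace at most $2d$, independently of each other. Define
\[
H_i=R_i(\hat\rho_{-i}),\qquad u_i=\Tr[H_i\hat\rho_i],\qquad r_i=\|H_i-u_iI+S_i\|_2^2 .
\]
Since $S_i\succeq0$, we have $\reg_i(\hat\rho)=\lambda_{\max}(H_i-u_iI)\le\sqrt{r_i}$. At a Nash equilibrium, the choice $S_i=u_iI-H_i$ is allowed and gives $h=0$. At $\mathbf1$, we have $\|S_i\|=2d\ge4$ and $\|H_i-u_iI\|\le2$, so $r_i\ge4$.
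\end{proof}

Fix an $\eta$-net of the unit ball of payoff operators, of polynomially bounded size. Each player rounds her payoff to the net, and from now on $r_i$ refers to the rounded payoff. The set $\mathcal G$ of rounded games has polynomially bounded size. For an integer $\nu\ge2$, define the \emph{search curve}
\[
z(s)=e^{sA}\mathbf1,\qquad A=\ii\operatorname{diag}(1,\nu,\dots,\nu^{m-1}).
\]
A search could be delayed at a local minimum of $h$ just above the stopping level. The next lemma picks a level that avoids this in all rounded games at once.

\begin{lemma}[A common stopping level]\label{lem:level}
There are $\nu$, $\delta$, and $g>0$, with $\nu$ and $1/g$ polynomially bounded and $0<\delta-g<\delta+g\le\eta^2$, such that every game in $\mathcal G$ has points $0<a<a'\le2\pi$ satisfying
\begin{enumerate}
\item $h(z(s))\ge\delta+g$ on $[0,a]$, with equality at $a$;
\item $h(z(a'))=\delta-g$;
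\item $\|z(s)-z(a)\|\le\eta^3$ on $[a,a']$.
\end{enumerate}
\end{lemma}

\begin{proof}
By choosing the first $m$ base-$\nu$ digits of $s/2\pi$, we can bring each coordinate of $z(s)$ within $2\pi/\nu$ of any prescribed point of $\mathbb T$. So, for a polynomially bounded $\nu$, every game has $\min_sh(z(s))\le\eta^2/2$.

For $c\in[\eta^2/2,\eta^2]$, consider the first $s\in[0,2\pi]$ with $h(z(s))=c$. Since $h(z(0))\ge4$, this hitting point exists, is positive, and decreases with $c$. The sum of the hitting points over all games in $\mathcal G$ decreases by at most $2\pi|\mathcal G|$ in total. Put $\ell=\eta^3/(m\nu^m)$, and split $[\eta^2/2,\eta^2]$ into $\lceil2\pi|\mathcal G|/\ell\rceil$ equal intervals. On one of them, say $[\delta-g,\delta+g]$, the sum decreases by at most $\ell$, and hence so does each term. Let $a$ and $a'$ be the hitting points of $\delta+g$ and $\delta-g$. Part~3 holds because the curve has speed at most $m\nu^m$.
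\end{proof}

\subsection{Construction of the rules}

\paragraph{Readouts.}
It is convenient to let a player hold a working register $W'$ and to define her strategy as the image of its state under a fixed \emph{readout} channel. This fits~\eqref{eq:law} at constant cost. By Stinespring's theorem, the readout is an isometry $W'\to\CC^d\otimes E$ followed by $\Tr_E$, where $\dim E\le d\dim W'$. The player stores the image of her working register under this isometry. In each round she undoes the isometry, updates, and applies it again. One additional memory level marks round $0$, in which she discards everything and initializes $W'$.

\paragraph{The registers.}
The rule has small parameters $\alpha,\varsigma,\theta,\gamma$, fixed below. Rounds are grouped into \emph{frames} of constant length. Player $i$ has a counter for the position within the frame, and a buffer for the copies received during the frame. She also has the following registers, which change only at the end of a frame.
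\begin{itemize}
\item The \emph{responder} is the register of Theorem~\ref{thm:br}, for her true payoff and accuracy $\eta$.
\item The \emph{cells} are $2m$ qubits. The numbers $\langle X\rangle/\varsigma$ in these qubits are the real coordinates of a vector $x_i\in\CC^m$, her \emph{conjecture}. Initially $x_i=\mathbf 1$, and a cell with coordinate $x$ has Bloch vector $(\varsigma x,0,\sqrt{1-\varsigma^2x^2})$.
\item The \emph{candidate} is a test register whose guess lives on $\CC^d\otimes\CC^d$. It comes with a classical stop bit, initially unset.
\item The \emph{detector} is a test register whose guess is a qubit.
\end{itemize}

\paragraph{The strategy.}
With probability $1-\eta$, the readout measures the detector's guess in the standard basis. On outcome $0$ it outputs the responder's strategy. On outcome $1$ it outputs the first factor of the candidate's guess.

With probability $\eta$, the readout sends a signal. The rounds of a frame are divided into pairs. Each pair is assigned an observable $O$, which is either the identity or $X$ on one cell. The readout measures $O$ in the first round of the pair and $-O$ in the second. It outputs $\ket0$ on outcome $+1$ and $\ket1$ on outcome $-1$.

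\paragraph{Decoding.}
On the two copies from a pair, the observable
\begin{equation}\label{eq:decode}
(Z\otimes I-I\otimes Z)/(2\eta)
\end{equation}
has expectation exactly $\langle O\rangle$, because the part of the strategy that carries no signal cancels. By~\eqref{eq:law}, the buffer is in a product state, so expectations from different pairs multiply. Suppose that each cell is sent in $p$ pairs. Then every Hermitian-valued polynomial of degree at most $p$ in $x_{i+1}$ has the form $K(\Sigma)$, where $\Sigma$ is the state of those pairs in player $i$'s buffer and $K$ is a fixed Hermitian operator. We reserve separate pairs for each register to be updated. The frame length remains constant.

\paragraph{The update.}
Define the polynomial map
\[
w_i(x)=x+\alpha\bigl(r_i(x)-\delta/n\bigr)Ax .
\]
At the end of a frame, player $i$ does the following and then empties her buffer.
\begin{enumerate}
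\item She runs one round of the responder, on the opponents' copies from one reserved round.
\item She applies to each cell a weak step of strength $\theta$. Its channel resets the cell to $\ket0$, and its effective Hamiltonian $K(\Sigma)$ is $\frac12\varsigma wY$. Here $w$ is the corresponding real coordinate of $w_i(x_{i+1})$.
\item She sets the stop bit with probability $\gamma$. Once set, it stays set. If it is unset, she applies to the candidate the step of Lemma~\ref{lem:track}, with strength $\theta$ and $J(\Sigma)=I-\Pi_i(x_{i+1})$.
\item She applies the same kind of step to the detector, with $J(\Sigma)=y\proj0+(1-y)\proj1$. Here $y$ is the expectation of~\eqref{eq:decode} on player $i+1$'s copies from a pair with $O=I$.
\end{enumerate}
These rules are autonomous and uncoupled. All couplings in items 2--4 have norm at most some $\kappa\ge1$ that is a constant power of $1/(\eta\varsigma)$ and does not depend on $\theta$.

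\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
We choose $\alpha$, then $\varsigma$, then $\theta$, each a sufficiently large constant power of $\eta$. Put
\[
\tau=\frac{\alpha\theta}n,\qquad f_0=\Bigl\lceil\frac{4\pi}{g\tau}\Bigr\rceil,\qquad f_1=\Bigl\lceil\frac{2f_0}{\eta^2}\Bigr\rceil,\qquad\gamma=\frac\eta{2f_0}.
\]
Write $\Lambda$ for polynomially bounded quantities that do not depend on $\alpha,\varsigma,\theta$. Note that $\tau f_1\le11\pi/(g\eta^2)\le\Lambda$. A superscript $f$ denotes a value after $f$ frames. In Steps 1--5, all players follow the rule.

\smallskip\noindent\textbf{Step 1: the cells follow a simple recursion.}
Suppose that all conjectures have had norm at most $2\sqrt m$ up to frame $f$, so that $|w|\le\Lambda$ throughout. For one cell, put $x=\langle X\rangle/\varsigma$ and $v=1-\langle Z\rangle\ge0$. Lemma~\ref{lem:weak} gives
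\begin{align*}
v^{f+1}&\le(1-\theta)v^f+\theta\varsigma|w|+4\kappa^2\theta^2,\\
\bigl|x^{f+1}-x^f-\theta\bigl(w(1-v^f)-x^f\bigr)\bigr|&\le4\kappa^2\theta^2/\varsigma .
\end{align*}
Since $v^0\le\varsigma$, the first line implies $v^f\le\Lambda\varsigma+4\kappa^2\theta$. For small enough $\varsigma$ and then $\theta$, the second line becomes
\begin{equation}\label{eq:recursion}
x_i^{f+1}=(1-\theta)x_i^f+\theta\,w_i(x_{i+1}^f)+\theta E_i^f,\qquad\|E_i^f\|\le\alpha^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: the conjectures stay together on the curve.}
Let $\bar x^f$ be the mean of the conjectures. Up to an error $\Lambda\alpha\theta$, recursion~\eqref{eq:recursion} applies $(1-\theta)I+\theta\mathsf C$ to the tuple of conjectures, where $\mathsf C$ is the cyclic shift. This operator is normal. On tuples with mean zero, its eigenvalues have squared modulus at most $1-2\theta(1-\theta)(1-\cos\frac{2\pi}n)$, so its norm there is at most $1-\theta/n^2$. The conjectures start out equal. Hence $\|x_i^f-\bar x^f\|\le\Lambda\alpha$.

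Define $s_0=0$ and
\begin{equation}\label{eq:s}
s_{f+1}=s_f+\tau\bigl(h(\bar x^f)-\delta\bigr).
\end{equation}
Average~\eqref{eq:recursion} over the players, and replace each conjecture by $\bar x^f$ in the terms proportional to $\alpha$. This shows that $\bar x^{f+1}$ is within $\Lambda\alpha\tau$ of $\bar x^f+(s_{f+1}-s_f)A\bar x^f$. Since $\tau\le\alpha$, it is also within $\Lambda\alpha\tau$ of $e^{(s_{f+1}-s_f)A}\bar x^f$. This exponential is unitary, so the errors only add up: $\|\bar x^f-z(s_f)\|\le\Lambda\alpha\tau f$. Consequently,
\begin{equation}\label{eq:oncurve}
\|x_i^f-z(s_f)\|\le\Lambda\alpha\qquad(f\le f_1).
\end{equation}
For small $\alpha$ the right side is at most $\eta^3$. As $\|z(s)\|=\sqrt m$, the hypothesis of Step~1 then passes from each frame to the next, up to $f_1$.

\smallskip\noindent\textbf{Step 3: the search stops.}
Let $a,a'$ be the points of Lemma~\ref{lem:level} for the rounded game. By~\eqref{eq:s} and~\eqref{eq:oncurve}, for small $\alpha$ and all $f<f_1$,
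\[
\Bigl|\frac{s_{f+1}-s_f}\tau-\bigl(h(z(s_f))-\delta\bigr)\Bigr|\le\frac g4 .
\]
Since $|s_{f+1}-s_f|\le\Lambda\tau$, we may also assume that $h(z(\cdot))$ varies by at most $g/2$ between $s_f$ and $s_{f+1}$.

On $[0,a]$, each step advances by at least $\tau g/2$, so $a$ is reached within $f_0$ frames. A step that crosses $a'$ starts where $h\le\delta-g/2$, so it cannot go to the right. A step that crosses $a$ starts where $h\ge\delta+g/2$, so it cannot go to the left. Thus $s_f\in[a,a']$, and
\[
\|x_i^f-z(a)\|\le2\eta^3\qquad(f_0\le f\le f_1).
\]

\smallskip\noindent\textbf{Step 4: the candidate records the outcome.}
Put $\Pi_i^*=\Pi_i(z(a))$ and $\rho^*=\hat\rho(z(a))$. By~\eqref{eq:law}, the buffer states form a deterministic sequence, independent of the player's own stop bit. Consider a candidate that has not stopped. Apply Lemma~\ref{lem:track} from frame $f_0$ on, in dimension $d^2$ and with $\zeta=O(\eta^3)$. Since $\theta f_0\ge1/\alpha$, the infidelity of its guess with $\Pi_i^*$ is at most
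\[
2e^{-1/(5d^2\alpha)}+23d^2\kappa^2\theta+O(\eta^3)\le\eta^2\qquad(2f_0\le f\le f_1).
\]
During these frames, the guess is therefore within $2\eta$ of $\Pi_i^*$ in trace norm.

The candidate takes fewer than $2f_0$ steps with probability at most $2f_0\gamma=\eta$. It takes more than $f_1$ steps with probability at most $e^{-\gamma f_1}\le\eta$. So, in \emph{every} frame $f\ge f_1$, the first factor of its guess is within $6\eta$ of $\rho_i^*$. This holds whatever the cells do after frame $f_1$.

\smallskip\noindent\textbf{Step 5: the profile is an $\eps$-Nash equilibrium.}
In self-play $y=1$ in every frame. By Lemma~\ref{lem:track}, from frame $f_0$ on the detector gives outcome $1$ with probability at least $1-\eta$. The detector's error and the signal each change the strategy by at most $2\eta$. From frame $f_1$ on, we thus have $\|\rho_{i,t}-\rho_i^*\|_1\le10\eta$.

Since $h(z(a))\le\eta^2$, the regrets at $\rho^*$ are at most $\eta$ in the rounded game, and at most $3\eta$ in the true game. The actual regrets are at most $3\eta+20n\eta\le\eps$. The number $f_1$ is polynomially bounded, which gives the bound on the number of rounds.

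\smallskip\noindent\textbf{Step 6: responsiveness, retention, and memory.}
Now let the opponents of player $i$ play arbitrary convergent sequences. Then $y\to0$. By Lemma~\ref{lem:track}, the detector eventually gives outcome $0$ with probability at least $1-\eta$. Her strategy is then within $4\eta$ of the responder's. By Theorem~\ref{thm:br}, the limit superior of her regret is at most $5\eta\le\eps$. If the opponents are stationary from round $1$ on, the same two results bound her regret by $6\eta$ after a polynomially bounded number of rounds.

For $n=2$, let a player who has a unique dominant strategy prepare it in every round. This rule is responsive and retains that strategy. If neither player has such a strategy, Steps 1--5 apply. If exactly one has, the other faces a stationary opponent, and the previous paragraph applies. If both have, they are at equilibrium from round $1$ on.

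The responder has dimension $O(\ln(1/\eps))$, and every other register has constant dimension. Steps 1--5 use no property of the responder. Replacing it by a fixed state proves the last claim of the theorem.
\end{proof}

\begin{remark}[Scope of the result]\label{rem:scope}
The search uses a feature of the model of~\cite{VX}: under~\eqref{eq:law}, a player's copy reaches her opponents without disturbing her register or being correlated with it. Theorems~\ref{thm:conj} and~\ref{thm:br} do not depend on this feature, since they only need a source of fresh copies of the opponent's state. Also, the small signals never cease. The profile enters the set of $\eps$-Nash equilibria and stays there, but it need not converge to a point.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the responder's memory cannot be reduced by more than a constant number of qubits. We use the following classical theorem.

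\begin{theorem}[Newman~\cite{New64}]\label{thm:newman}
Let $N\ge5$, and let $r$ be a quotient of real polynomials of degree at most $N$. Then
\[
\sup_{u\in[-1,1]}\bigl||u|-r(u)\bigr|\ge\tfrac12e^{-9\sqrt N}.
\]
\end{theorem}

\begin{theorem}[Memory lower bound]\label{thm:lower}
Consider uncoupled dynamics with $b$ copies per round. Suppose that they are $\eps$-responsive, or that they are $\eps$-Nash-convergent and retain dominant strategies. Then their memory dimension is at least
\[
\frac1{14\,d\sqrt b}\,\ln\frac1{2\eps}.
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: a family of games through a point of indifference.}
Let player $1$ have the payoff $Z\otimes Z$ on her own system and that of player $2$. For $u\in[-1,1]$, let $P_u$ project onto
\[
\frac{(1+u)\ket0+(1-u)\ket1}{\sqrt{2(1+u^2)}},\qquad\text{so that}\qquad\Tr[ZP_u]=\frac{2u}{1+u^2}.
\]
Give player $2$ the payoff $P_u$ on his own system, and give every further player the payoff $\proj0$ on his own system. These states are their unique dominant strategies. Suppose that they play them in every round, as they do under retention when started there. Give player $1$ a fixed initial strategy.

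Her rule does not depend on $u$. With $z_t(u)=\Tr[Z\rho_{1,t}]\in[-1,1]$, her regret is $\frac2{1+u^2}(|u|-uz_t(u))$. Under either hypothesis,
\begin{equation}\label{eq:approx}
|u|-uz_t(u)\ge0\quad\text{for all }t,\qquad\limsup_t\bigl(|u|-uz_t(u)\bigr)\le\eps .
\end{equation}

\smallskip\noindent\textbf{Step 2: the long-run strategy is rational.}
We follow~\cite[Lemma~12]{AD11}. Let $D=d\dim M_1$. One round acts on the Hermitian operators of her register by a real $D^2\times D^2$ matrix $T_u$. The entries of $(1+u^2)^bT_u$ are polynomials of degree at most $2b$. For $0<a<1$, the Abel mean $a\sum_t(1-a)^tz_t(u)$ is a fixed linear functional of
\[
a\bigl(I-(1-a)T_u\bigr)^{-1}\omega_{1,0}.
\]
By Cramer's rule it equals $p(a,u)/q(a,u)$, where $p$ and $q$ are real polynomials of degree at most $2bD^2$ in $u$.

Write $p=\sum_ka^kp_k(u)$ and $q=\sum_ka^kq_k(u)$, and let $k$ be least with $q_k\not\equiv0$. Take any $u$ with $q_k(u)\ne0$. The Abel mean is bounded, so $p_l(u)=0$ for $l<k$. Hence the mean tends to $r(u)=p_k(u)/q_k(u)$ as $a\to0$.

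\smallskip\noindent\textbf{Step 3: applying Newman's theorem.}
We have $|r|\le1$ outside a finite set, so $r$ has no poles in $[-1,1]$ after cancellation. By~\eqref{eq:approx} and continuity, $0\le|u|-ur(u)\le\eps$ on all of $[-1,1]$. Apply Theorem~\ref{thm:newman} to $ur(u)$ with $N=2bD^2+1$. Since $D\ge2$,
\[
\ln\frac1{2\eps}\le9\sqrt{2bD^2+1}\le14\sqrt b\,D .\qedhere
\]
\end{proof}

Taking logarithms in Theorems~\ref{thm:nash} and~\ref{thm:lower} proves Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}\label{sec:end}

Responsive uncoupled players can reach an $\eps$-Nash equilibrium of every quantum game with $\log_2\log_2(1/\eps)\pm O(1)$ qubits each, and not with fewer. Complex conjugation, which obstructs exact learning, costs a single qubit once any positive error is allowed. The growth of the memory is forced by a different feature, the corner of the value function at a point of indifference. We close with two directions.

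\paragraph{The size of the game.}
The responder needs only $2\log_2d$ qubits beyond a doubly logarithmic term. The search is much more expensive in $n$ and $d$, and we have not tried to optimize it. The best joint dependence on $n$, $d$, and $\eps$ is open. So is the upper bound with retention for three or more players. There, a stationary player's strategy is a continuous parameter of the others' game, which the rounding behind Lemma~\ref{lem:level} does not cover.

\paragraph{Noise and disturbance.}
Our rules use rotations that are polynomially small in $\eps$, and we have assumed a noiseless memory. It would be useful to know the optimal memory at a given noise rate. One may also change~\eqref{eq:law} so that a player must give up the system she sends. We do not know how much of the advantage over classical learners survives in that model.

\begin{thebibliography}{99}\small
\bibitem{AD11} S.~Aaronson and A.~Drucker. Advice coins for classical and quantum computation. In \emph{ICALP}, 2011. arXiv:1101.5355.
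\bibitem{BV02} M.~Bowling and M.~Veloso. Multiagent learning using a variable learning rate. \emph{Artificial Intelligence}, 136, 2002.
\bibitem{BHW99} V.~Bu\v{z}ek, M.~Hillery, and R.~F. Werner. Optimal manipulations with qubits: Universal-NOT gate. \emph{Phys. Rev. A}, 60, 1999.
\bibitem{CS07} V.~Conitzer and T.~Sandholm. AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. \emph{Machine Learning}, 67, 2007.
\bibitem{Cub23} T.~S. Cubitt. Dissipative ground state preparation and the dissipative quantum eigensolver. arXiv:2303.11962, 2023.
\bibitem{DCL23} Z.~Ding, C.-F. Chen, and L.~Lin. Single-ancilla ground state preparation via Lindbladians. arXiv:2308.15676, 2023.
\bibitem{Ell20} T.~J. Elliott, C.~Yang, F.~C. Binder, A.~J.~P. Garner, J.~Thompson, and M.~Gu. Extreme dimensionality reduction with quantum modelling. arXiv:1909.02817, 2019.
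\bibitem{FY06} D.~P. Foster and H.~P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1, 2006.
\bibitem{Gli52} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3, 1952.
\bibitem{HM03} S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{Amer. Econ. Rev.}, 93, 2003.
\bibitem{HM06} S.~Hart and A.~Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. \emph{Games Econ. Behav.}, 57, 2006.
\bibitem{HC70} M.~E. Hellman and T.~M. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{JW09} R.~Jain and J.~Watrous. Parallel approximation of non-interactive zero-sum quantum games. In \emph{CCC}, 2009.
\bibitem{KO17} G.~Kindler and R.~O'Donnell. Quantum automata cannot detect biased coins, even in the limit. arXiv:1610.03543, 2016.
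\bibitem{LMR14} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 10, 2014.
\bibitem{MSM17} J.~Miyazaki, A.~Soeda, and M.~Murao. Complex conjugation supermap of unitary quantum maps and its universal implementation protocol. arXiv:1706.03481, 2017.
\bibitem{MP05} E.~Mossel and Y.~Peres. New coins from old: Computing with unknown bias. \emph{Combinatorica}, 25, 2005.
\bibitem{NO09} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Trans. Automat. Control}, 54, 2009.
\bibitem{New64} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{Ng26} K.~K. Ng, H.~J. Li, M.~Gu, and J.~Thompson. Single-shot online sequence classification with unbounded quantum memory advantage. arXiv:2608.23669, 2026.
\bibitem{PS73} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2, 1973.
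\bibitem{Smi84} M.~J. Smith. The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov. \emph{Transportation Science}, 18, 1984.
\bibitem{Ste86} F.~Stenger. Explicit, nearly optimal, linear rational approximation with preassigned poles. \emph{Math. Comp.}, 47, 1986.
\bibitem{VWC09} F.~Verstraete, M.~M. Wolf, and J.~I. Cirac. Quantum computation and quantum-state engineering driven by dissipation. \emph{Nature Physics}, 5, 2009.
\bibitem{VX} E.-V. Vlatakis-Gkaragkounis and P.~Xiong. Stinespring's dilation, universal-NOT, and limitations of quantum uncoupled learning. arXiv:2611.27251, 2026.
\bibitem{Wei23} F.~Wei, Z.~Liu, G.~Liu, Z.~Han, X.~Ma, D.-L. Deng, and Z.~Liu. Realizing non-physical actions through Hermitian-preserving map exponentiation. arXiv:2308.07956, 2023.
\bibitem{ZC14} P.~Zanardi and L.~Campos Venuti. Coherent quantum dynamics in steady-state manifolds of strongly dissipative systems. \emph{Phys. Rev. Lett.}, 113, 2014.
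\end{thebibliography}
\end{document}
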